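# Recovering a Limb and Its Movemes from One Untimed Curve

Claude

*Autonomous unpublished manuscript*

**Abstract**

A moveme is an elementary motion generated by a linear dynamical system. We ask how much of such a motion survives in the curve that it draws. A moveme drives a chain of revolute joints and an unknown camera, and only an arc of the image of the chain's tip is kept, without time stamps. We assume at least three joints, nonparallel consecutive axes, a tip off the last axis, a camera center off the first axis, and joint angles that obey no integer relation and do not move along a line. We prove that, among movemes of all orders, the exact arc has a unique explanation with the fewest joints. It determines the number of joints and the joint path, and it determines the limb and the camera up to a similarity. Unless the joint path is a polynomial curve, it also determines the timing up to an affine change. For fixed cameras, under a mild condition on the dynamics, these conclusions survive a band-limited disturbance of any amplitude, for almost every initial state and input. We deduce that the ink of a drawing made of inequivalent, stable, nondegenerate strokes determines its segmentation, with Hölder stability on compact normalized families. The proofs rest on theorems of Ax and Borel, and the stability constants are not explicit.

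*Keywords:* identifiability, motion primitives, signal segmentation, kinematic chains, structure from motion

## 1 Introduction

Human motion is rarely observed in the coordinates in which it is produced. An arm moves in a space of joint angles, while a camera records the projections of a few points. A drawing records even less, since it keeps the path of one point and discards the clock. A dynamical description of motion is useful for recognition only to the extent that it can be recovered from such data.

(Del Vecchio *et al.*, 2003) proposed describing motion as a sequence of *movemes*, modeled by systems $\dot x=Ax+b$. They proved that a trajectory can be segmented and classified if the full state is measured in time, the alphabet is known, the perturbations are small and the velocity changes direction at each switch. They left three-dimensional motion with several joints, and estimation from an output, as directions for further work.

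The available uniqueness results use much richer data than one curve. Observability tests for hybrid systems assume a timed linear output (Vidal *et al.*, 2003). Structure from motion theorems use several points tracked simultaneously, both for rigid bodies (Ullman, 1979) and for articulated ones (Hoffman and Flinchbaugh, 1982; Webb and Aggarwal, 1982; Malti, 2019). A single moving point can be reconstructed if its path is constrained and the cameras are known (Avidan and Shashua, 2000; Park *et al.*, 2010). Timing has been inferred from shape through empirical regularities such as the two-thirds power law (Lacquaniti *et al.*, 1983). Mechanism theory even suggests that a curve says little about its source, since uncountably many linkages draw the same bounded rational curve (Li *et al.*, 2018).

Does a curve determine the limb that drew it, the motion of each joint, and the places where one moveme gave way to another? We show that, under the nondegeneracy Assumptions 4.1 to 4.3, any arc determines the limb, the camera and the joint path among all moveme explanations with the fewest joints. The arc also fixes the clock up to an affine change, unless the joint path is polynomial. No bound on the order of the dynamics is needed. To our knowledge, no earlier theorem recovers an unknown limb from the image of one point without joint measurements, even when time stamps are given.

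The closest mathematical results concern parametrized curves. (Hong and Schicho, 1998) showed that a curve given by trigonometric polynomials has either an essentially unique simple trigonometric parametrization or a polynomial one. Our Lemma 4.2 is a counterpart for arbitrary exponents. Factoring a parametrization through the Riemann surface of its image is classical (Ng, 2001; Beardon and Ng, 2006). Continuation to complex arguments was used to identify neural networks by (Fefferman, 1994). Our main tool is the theorem of (Ax, 1971), applied through a dimension count familiar from the theory of exponential fields (Kirby, 2009).

Sections 2 and 3 give the model and the problem. Section 4 proves the uniqueness theorem and a version for disturbed dynamics. Section 5 derives segmentation and error bounds for drawings. The lemmas are proved in the appendix.

## 2 Dynamical Definition of a Stroke

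### 2.1 Definitions and model class

**Definition 2.1.** A *moveme* is a solution of a real system

$$\dot x=Ax+b,\qquad x\in\mathbb R^n, \tag{1}$$

of any order $n$, that is bounded on $[0,\infty)$. It is *stable* if $A$ is Hurwitz. An *output* is a real affine function of $x$.

We thus use the word for a single motion, whereas (Del Vecchio *et al.*, 2003) use it for a class of models. Outputs belong to the ring $\mathcal E_t$ of *exponential polynomials*, the finite complex combinations of the linearly independent functions $t^ke^{\lambda t}$. The numbers $\lambda$ that occur in such a combination are its *exponents*.

**Definition 2.2.** A *limb* with $N\ge0$ joints consists of $N$ oriented lines in $\mathbb R^3$, called the axes, and a point $p_0$, called the tip. In homogeneous coordinates, let $g_j(\phi)$ be the $4\times4$ matrix of the rotation by $\phi$ about the $j$th axis. The position of the tip in the posture $\vartheta\in\mathbb R^N$ is

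$$p(\vartheta)=g_1(\vartheta_1)\cdots g_N(\vartheta_N)\,p_0 . \tag{2}$$

This is the product of exponentials formula (Murray *et al.*, 1994). Any posture can serve as the reference $\vartheta=0$, provided the axes and the tip are taken in that posture.

**Definition 2.3.** A *stroke* $\Sigma$ consists of a limb, joint angles $\theta(t)\in\mathbb R^N$, a camera $P(t)\in\mathbb R^{3\times4}$ and a compact interval $I$. The entries of $\theta$ and $P$ are restrictions of entire functions. The image of the tip is

$$y(t)=\pi\big(P(t)\,p(\theta(t))\big),\qquad \pi(v)=(v_1/v_3,\ v_2/v_3). \tag{3}$$

We require that $v_3\ne0$ on $I$ and that $y$ be nonconstant there. The set $y(I)$ is the *trace*. We call $\Sigma$ a *moveme stroke* if the entries of $\theta$ and $P$ are outputs of a moveme.

The camera may be perspective or affine, and it is not calibrated. Its dependence on time allows, for example, a shoulder whose translation is an output of (1).

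A *planar stroke* is a moveme stroke with $N=0$, with $p_0$ at the origin, and with $P$ equal to zero except for a last column $(y_1,y_2,1)^T$. In this case $y$ is itself an output. This includes the model used in the drawing experiments of (Del Vecchio *et al.*, 2003).

### 2.2 Unavoidable ambiguities

Primes will mark the objects of a second stroke $\Sigma'$, whose time is denoted by $s$.

Two strokes *share an arc* if $y(t)=y'(s(t))$ for a real analytic diffeomorphism $s(t)$ between open subintervals of $I$ and $I'$. We call $s(t)$ the *clock change*. Each trace is a finite union of regular analytic arcs and points. By the identity theorem, two strokes therefore share an arc whenever their traces have uncountably many common points.

**Definition 2.4.** Two strokes are *congruent* along $s(t)$ if $N'=N$ and, after changing reference postures and reversing some axes, there is a similarity $H$ of $\mathbb R^3$ such that

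$$g_j'=Hg_jH^{-1},\qquad p_0'=Hp_0,\qquad \theta'(s(t))=\theta(t),\qquad P'(s(t))H\ \propto\ P(t) \tag{4}$$

on an interval. They are *equivalent* if this holds for a nonconstant affine function $s(t)$.

Similarities include reflections. When $s$ is affine, (4) extends to all times by analyticity. Equivalence is thus an equivalence relation in which the intervals $I$ and $I'$ play no role.

**Definition 2.5.** The path of a function $f(t)\in\mathbb R^k$ is *polynomial* if there is a polynomial map $Q:\mathbb R\to\mathbb R^k$ with $f(t)\in Q(\mathbb R)$ for all $t$ in some open interval.

Line segments are polynomial. Arcs of ellipses are not, because a nonconstant polynomial curve is unbounded.

## 3 Problem Statement

We are given an arc of the trace of a stroke $\Sigma$, as a subset of the plane. The number of joints, the axes, the tip, the camera, the system (1) and its order are all unknown. We wish to find conditions on $\Sigma$ alone under which every other explanation of the arc either uses more joints or is equivalent to $\Sigma$.

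An arc is locally the graph of one scalar function, while the unknowns include $N$ angle functions and a clock. If the joint motion were unrestricted, any sufficiently mobile limb could follow the arc by inverse kinematics. Uniqueness must therefore come from the dynamics.

## 4 Main Result

**Assumption 4.1.** The limb has $N\ge3$ joints, no two consecutive axes are parallel, and the tip is not on the last axis.

**Assumption 4.2.** At some time, $P(t)$ has rank three and its center $\ker P(t)$ is not on the first axis. The axis is understood to include its point at infinity.

**Assumption 4.3.** No nonzero $m\in\mathbb Z^N$ makes $m^T\theta(t)$ constant, and the path of $\theta$ is not contained in a line.

These conditions do not depend on the reference posture. The first holds for the usual seven-joint model of the arm, with a marker off the last axis. The second, if true at one time, is true at all but isolated times by analyticity. The third follows from the excitation condition of (Del Vecchio *et al.*, 2003, Assumption 2.1) when the angles are among the state coordinates.

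**Theorem 4.1.** *Let $\Sigma$ be a moveme stroke satisfying Assumptions 4.1 to 4.3. Let $\Sigma'$ be any moveme stroke that shares an arc with it, with clock change $s(t)$.*

*(i) Each $\theta_j(t)$ is a constant plus a rational combination of the angles $\theta'_k(s(t))$. In particular $N'\ge N$.*

*(ii) If $N'=N$, the strokes are congruent along $s(t)$. The equality $N'=N$ is automatic if $\Sigma'$ also satisfies the assumptions.*

*(iii) If the path of $\theta$ is not polynomial, then $s(t)$ is affine.*

*Conversely, if the path of $\theta$ is polynomial and $P$ is constant, a stable moveme stroke with the same limb and camera shares an arc with $\Sigma$ through a clock change that is not affine.*

The proof first shows that the two strokes have the same angles, up to a rational change of variables. It then shows that agreement along one arc forces agreement in every posture, including those never visited.

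### 4.1 Intermediate results and proof of the theorem

We work in the field of meromorphic germs at $t=0$ and write $\operatorname{td}$ for transcendence degree over $\mathbb C$. For a finite-dimensional $\mathbb Q$-space $V$ of holomorphic germs vanishing at $0$, let $K(V)$ be the field generated over $\mathbb C$ by all $v$ and $e^v$ with $v\in V$. The theorem of (Ax, 1971) states that

$$\operatorname{td}K(V)\ge\dim V+1\qquad\text{whenever }V\neq0. \tag{5}$$

We call $V\ne0$ *tight* if equality holds.

**Lemma 4.1.** *Let $V$ and $V'$ be tight, let $W=V\cap V'$, and let $f_1,\dots,f_k\in K(V)\cap K(V')$. If $W=0$, then $\operatorname{td}\mathbb C(f_1,\dots,f_k)\le1$. If $W\ne0$, then every $f_j$ is algebraic over $K(W)$.*

The next lemma describes the signals that are generated by linear systems in two different clocks.

**Lemma 4.2.** *Let $s(t)$ be a real analytic local diffeomorphism with $s(0)=0$ that is not affine. Every finite subset of $\mathcal E_t\cap\mathcal E_s$ is contained in $\mathbb C[u]$ for some real-valued $u\in\mathcal E_t\cap\mathcal E_s$.*

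**Lemma 4.3.** *If $f\in\mathcal E_t$ is $o(t)$ as $t\to+\infty$, then $f$ is bounded on $[0,\infty)$ and the monomial $t$ has coefficient zero in $f$.*

The last two lemmas concern a limb and a constant camera satisfying Assumptions 4.1 and 4.2. We regard $F(\vartheta)=Pp(\vartheta)$ as a vector of Laurent polynomials in $z_j=e^{i\vartheta_j}$ on the torus $\mathbb T=(\mathbb C^*)^N$. Its *Newton polytope* is the convex hull of the exponent vectors that occur in it.

**Lemma 4.4.** *The map $F$ has the following properties.*

*(a) Its zero set has codimension at least two in $\mathbb T$.*

*(b) The induced rational map $[F]$ to the complex projective plane has generic rank two.*

*(c) Its Newton polytope is $[-1,1]^N$.*

*(d) If $\tau\in\mathbb C^N$ and $F(\vartheta+\tau)\times F(\vartheta)\equiv0$, then $\tau\in2\pi\mathbb Z^N$.*

*(e) The set $\{(z,\tilde z):F(z)\times F(\tilde z)=0\}$ has codimension at least two in $\mathbb T\times\mathbb T$.*

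**Lemma 4.5.** *Let $F'=P'p'\not\equiv0$ come from any limb with $N$ joints and any real $3\times4$ matrix $P'$. Suppose that $F(\vartheta)\times F'(M\vartheta)\equiv0$ for an invertible rational matrix $M$. Then, after some axes of the second limb are reversed, $M$ is the identity, and there is a unique similarity $H$ with $p'\equiv Hp$. It satisfies $g'_j=Hg_jH^{-1}$ for all $j$ and $P'H\propto P$.*

*Proof of Theorem 4.1.* Shift the clocks so that $t=s=0$ at a point of the shared arc. Choose reference postures with $\theta(0)=0$ and $\theta'(0)=0$. Let $\lambda_1,\dots,\lambda_r$ be a basis of the additive group generated by $1$ and the eigenvalues of $A$. Put

$$w_k=e^{\lambda_kt},\qquad z_j=e^{i\theta_j(t)},\qquad U=\operatorname{span}_{\mathbb Q}\{\lambda_kt\},\qquad \Theta=\operatorname{span}_{\mathbb Q}\{i\theta_j\}.$$

The sum $V=U+\Theta$ is direct because the angles are bounded for $t\ge0$. Also $\dim\Theta=N$ by Assumption 4.3.

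Every output lies in $\mathbb C(t,w)$. Hence $K(V)$ is algebraic over $\mathbb C(t,w,z)$, which has $\dim V+1$ generators. By (5), $V$ is tight and these generators are algebraically independent. An identity in $\mathbb C(t,w,z)$ therefore remains true when $\theta(t)$ is replaced by an arbitrary posture.

Define $r',w',U',\Theta',V'$ in the same way from $\Sigma'$, viewing functions of $s$ as germs in $t$. Using the exponentials of a basis of $\Theta'$ in place of $z$, we see that $V'$ is tight as well. Let $W=V\cap V'$. The image coordinates $y_1,y_2$ belong to $K(V)\cap K(V')$.

*Step 1: $U+W=V$.* A polynomial relation between $y_1$ and $y_2$ would hold in all postures, contrary to Lemma 4.4(b). By Lemma 4.1, $W\ne0$ and $y_1,y_2$ are algebraic over $K(W)$.

Suppose that a nonzero linear functional $\ell:V\to\mathbb Q$ vanishes on $U+W$. Put $m_j=\ell(i\theta_j)$, so that $m\ne0$. The derivation $D=\sum_j m_jz_j\,\partial/\partial z_j$ of $\mathbb C(t,w,z)$ extends uniquely to $K(V)$.

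For $v\in V$ we have $Dv=0$, because $v\in\mathbb C(t,w)$. We also have $De^v=\ell(v)e^v$, because a power of $e^v$ is a monomial in $w$ and $z$. Thus $D$ vanishes on $K(W)$, and hence on $y_1$ and $y_2$.

It follows that $\pi(P(t)p(\vartheta))$ is constant in the direction $m$ of posture space, for each small $t$. This contradicts Lemma 4.4(d) and completes the step.

Consequently, for $j=1,\dots,N$ there are elements

$$f_j=i\theta_j+\alpha_jt=\varphi_j+\beta_js\in W,\qquad \varphi_j\in\Theta',\quad\alpha_j,\beta_j\in\mathbb C. \tag{6}$$

*Step 2: the angles and the clock.* Suppose first that $s=at$. By Lemma 4.3, $\theta_j$ has no term linear in $t$ and $\varphi_j$ has no term linear in $s$. Comparing the remaining terms in (6) gives $i\theta_j=\varphi_j$.

Suppose next that $s$ is not affine. Since $W\subset\mathcal E_t\cap\mathcal E_s$, Lemma 4.2 gives $W\subset\mathbb C[u]$, and we may take $u(0)=0$.

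Assume that every $f_j$ has degree at most one in $u$, so that $f_j=c_ju$. If $\alpha$ is the coefficient of $t$ in $u$, then $i\theta_j=c_j(u-\alpha t)$ for all $j$. The joint path then lies on a line, which is excluded.

Some $f_j$ therefore has degree at least two in $u$. By (6) it is $O(t)$ as $t\to+\infty$, so $u=O(t^{1/2})$. By Lemma 4.3, $u$ is bounded for $t\ge0$. The same reasoning applies to $u$ as an entire function of $s$.

Every element of $W$ is thus bounded in both clocks. It follows that $\alpha_j=\beta_j=0$ and $W\cap U=0$. Hence

$$i\theta_j=\varphi_j,\qquad W=\Theta,\qquad \theta=Q(u), \tag{7}$$

where the polynomial map $Q$ is real because $\theta$ and $u$ are. This proves (iii). In both cases $\Theta\subset\Theta'$, which proves (i).

*Step 3: agreement in all postures.* If $\Sigma'$ satisfies the assumptions, applying (i) in both directions gives $N'=N$. Assume now only that $N'=N$. Then $\Theta'=\Theta$, so $\theta'(s(t))=M\theta(t)$ for an invertible rational matrix $M$. With $L=\mathbb C(t,w,s,w')$, we claim that

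$$\operatorname{td}L\le\dim(U+U')+1,\qquad (U+U')\cap\Theta=0. \tag{8}$$

If $s$ is affine, both statements follow from $U+U'\subset\mathbb Ct$.

Otherwise $U\cap U'=0$. The fields $\mathbb C(t,w)$ and $\mathbb C(s,w')$ share the nonconstant element $\theta_1$, so $\operatorname{td}L\le(r+1)+(r'+1)-1$, which is the first statement. For the second, let $v+v'\in\Theta$ with $v\in U$ and $v'\in U'$. Then $v$ and $v'$ both lie in $V\cap V'$, which equals $\Theta=\Theta'$ by (7). Hence both vanish.

Apply (5) to $U+U'+\Theta$. Together with (8), it shows that $z_1,\dots,z_N$ are algebraically independent over $L$.

Let $\nu$ be a common denominator of the entries of $M$. The vector

$$P(t)p(\theta)\times P'(s)p'(M\theta)$$

vanishes along the arc. It is a Laurent polynomial in the $e^{i\theta_j/\nu}$ with coefficients in $L$, so all its coefficients vanish. Therefore

$$P(t)p(\vartheta)\times P'(s(t))p'(M\vartheta)=0\qquad\text{for all small }t\text{ and all }\vartheta\in\mathbb R^N .$$

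Lemma 4.5 applies at all but isolated $t$. Its similarity is determined by the two limbs, so it does not depend on $t$. This proves (ii).

*Step 4: the converse.* If the joint path is polynomial, it contains an arc $Q([u_0,u_1])$ with $u_0<u_1$. The functions $Q(u_0+e^{-s})$ and $Q(u_0+e^{-s}+e^{-2s})$ are outputs of stable movemes, and both run along this arc for large $s$. Their clocks are not affinely related to each other, so at least one is not affinely related to $t$. □

For planar strokes the same argument gives a complete answer.

**Corollary 4.1.** *If a planar stroke has a nonpolynomial path, every planar stroke sharing an arc with it does so through an affine clock change. This fails for every planar stroke with a polynomial path.*

*Proof.* Apply Lemma 4.2 to $y_1,y_2$, and Step 4 to $y$. □

A straight line thus cannot reveal whether it was a "reach" or a "draw" in the sense of (Del Vecchio *et al.*, 2003). By contrast, a planar stroke of any order that follows an ellipse must do so harmonically, and hence obeys the two-thirds power law.

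**Remark 4.1.** Three examples explain the hypotheses.

- The tip of a planar arm is a sum $\sum_j l_je^{i\phi_j}$ of link vectors. Permuting links of different lengths gives a noncongruent arm with the same trace, so the condition on parallel axes cannot be dropped.
- If the last angle is constant, which is an integer relation, the same trace is drawn with $N-1$ joints.
- If $\theta(t)=u(t)a$ for a fixed vector $a$ and $P$ is constant, then $Pp(sa)$ is a trigonometric sum in the clock $s=u(t)$. The arc is then drawn by a moveme stroke with no joints.

### 4.2 Perturbed dynamics

We now let the angles follow

$$\dot x=Ax+b+d(t),\qquad\theta=Cx, \tag{9}$$

where $d$ is real and extends to an entire function. Band-limited disturbances are entire of exponential type, and so are the motions they produce. We place no bound on the size of $d$.

**Theorem 4.2.** *Fix a limb and a constant camera satisfying Assumptions 4.1 and 4.2, and fix an entire disturbance $d$. Let $A$ be Hurwitz, let $C$ have rank $N$, and suppose that $Ce^{A\tau}\ne C$ for all complex $\tau\ne0$. For almost every $(x(0),b)$, the strokes generated by (9) have the following property.*

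*Let $\Sigma'$ be any stroke with a constant camera and arbitrary entire angles that shares an arc with one of them. Then $N'\ge N$, and the two strokes are congruent if $N'=N$. If $\theta'$ has exponential type, the clock change is affine.*

The condition on $Ce^{A\tau}$ holds if $(A,C)$ is observable and two eigenvalues of $A$ have a ratio outside $\mathbb Q$. The theorem recovers the motion. It cannot recover $A$, which an arbitrary disturbance can mask.

We use two classical facts.

- If $h_1,\dots,h_k$ are entire and no difference of two of them is constant, then $e^{h_1},\dots,e^{h_k}$ are linearly independent over $\mathbb C$ (Borel, 1897). Hence the exponentials of entire functions that are $\mathbb Q$-linearly independent modulo constants are algebraically independent.
- For entire $f$ and $\chi$ with $\chi(0)=0$, the maximum modulus satisfies $\mathcal M(r,f\circ\chi)\ge\mathcal M(c_0\mathcal M(r/2,\chi),f)$, with an absolute constant $c_0>0$ (Pólya, 1926).

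*Proof.* After an invertible linear change of the parameters $(x(0),b)$, we can write

$$\theta(t)=\theta_d(t)+Cx_\infty+Ce^{At}\xi,\qquad \eta=(x_\infty,\xi)\in\mathbb R^{2n},$$

with $\theta_d$ fixed and entire. For $0\ne m\in\mathbb Z^N$, a nonzero function of the form $m^TCe^{At}\xi$ has order of growth one. Since $m^TC\ne0$, the $\xi$ for which $m^T\theta$ has order less than one lie in a proper affine subspace. Outside a null set, every such $m^T\theta$ therefore has order at least one, and in particular is nonconstant.

*Step 1: the complex image curve is not retraced.* Fix $t_0\in\mathbb Q+i\mathbb Q$, allow $\eta$ to be complex, and consider the analytic set

$$Z=\{(t,\eta)\in(\mathbb C\setminus\{t_0\})\times\mathbb C^{2n}:\ F(\theta(t))\times F(\theta(t_0))=0\}.$$

For all but countably many $t$, the matrix $e^{At}-e^{At_0}$ is invertible. The affine map $\eta\mapsto(\theta(t),\theta(t_0))$ is then onto $\mathbb C^{2N}$. By Lemma 4.4(e), the fiber of $Z$ over $t$ has codimension at least two.

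For the remaining $t\neq t_0$ we still have $C(e^{At}-e^{At_0})\ne0$. We can thus choose $\xi$ with $\theta(t)-\theta(t_0)\notin2\pi\mathbb Z^N$, and then vary $\theta(t_0)$ freely through $x_\infty$. By Lemma 4.4(d), the fiber has codimension at least one.

Hence $\dim Z\le2n-1$. By stratification and the constant rank theorem, the projection of $Z$ to $\mathbb C^{2n}$ lies in countably many complex submanifolds of positive codimension. It therefore meets $\mathbb R^{2n}$ in a null set. We discard these null sets for all $t_0$. The holomorphic curve $\gamma=[F\circ\theta]:\mathbb C\to\mathbb P^2$ then takes the value $\gamma(t_0)$ only at $t_0$, for every $t_0\in\mathbb Q+i\mathbb Q$.

*Step 2: $t$ is an entire function of $s$.* Normalize clocks and postures as in the proof of Theorem 4.1. Let $\gamma':\mathbb C\to\mathbb P^2$ be the image curve of $\Sigma'$, with common zeros of its coordinates canceled.

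The irreducible germs of analytic curves in $\mathbb P^2$, with their normalizations as charts, form a disjoint union of Riemann surfaces. Every nonconstant holomorphic curve lifts to this union. Since $\gamma$ and $\gamma'$ share an arc, their lifts $\hat\gamma$ and $\hat\gamma'$ map into the same component $\mathcal R$.

The map $\hat\gamma$ is open. If it identified two points, it would identify every point near the first with a point near the second, contrary to Step 1. So $\hat\gamma$ is injective.

By uniformization, either $\hat\gamma$ is onto $\mathcal R$, or $\mathcal R$ is the Riemann sphere. In the second case $\gamma$ would lie on an algebraic curve, which Borel's theorem and Lemma 4.4(b) exclude. Thus $\chi=\hat\gamma^{-1}\circ\hat\gamma'$ is entire. It extends the inverse of the clock change and satisfies $\gamma'=\gamma\circ\chi$.

*Step 3: the limb.* Choose a basis $\psi_1,\dots,\psi_k$ of the additive group generated by the entire functions $\theta_j\circ\chi$ and $\theta'_j$. Write $\theta\circ\chi=B\psi$ and $\theta'=B'\psi$ with integer matrices, where $B$ has rank $N$. By Borel's theorem the $e^{i\psi_j}$ are algebraically independent, so

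$$F(B\vartheta)\times F'(B'\vartheta)=0\qquad\text{for all }\vartheta\in\mathbb R^k .$$

The second factor is nonzero on a dense set. If $B'\tau=0$, Lemma 4.4(d) therefore gives $B\tau\in2\pi\mathbb Z^N$, and scaling $\tau$ gives $B\tau=0$. The rows of $B$ are thus rational combinations of the rows of $B'$, so $N'\ge N$. If $N'=N$, then $B'=MB$ with $M$ invertible and rational, and Lemma 4.5 gives congruence.

*Step 4: the clock.* By Step 3, $\theta_1\circ\chi$ is a linear combination of the $\theta'_j$. If these have exponential type, it has order at most one. If $\chi$ were not affine, Cauchy's estimates would give $\mathcal M(r/2,\chi)\ge c_1r^2$ for large $r$, with $c_1>0$. Since $\theta_1$ has order at least one, Pólya's inequality would make the order of $\theta_1\circ\chi$ at least two. Hence $\chi$ is affine. □

**Remark 4.2.** When time stamps are available, $\chi$ is the identity and Step 3 alone suffices. For constant cameras and under Assumptions 4.1 and 4.2, the timed track of the tip thus determines the limb with fewest joints for *every* entire motion in which no nontrivial integer combination of the angles is constant.

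## 5 Application to Drawings

### 5.1 Segmentation and classification

**Definition 5.1.** A stable moveme stroke is *well-posed* if it is planar with a nonpolynomial path, or if it satisfies Assumptions 4.1 to 4.3 and has a nonpolynomial joint path. A *drawing* is a finite nonempty family of pairwise inequivalent well-posed strokes. Its *ink* is the union of their traces.

The strokes may cross, and they may join without corners. Inequivalence rules out cutting one stroke into two pieces.

**Theorem 5.1.** *Two drawings with the same ink have the same number of strokes. After renumbering, $\Sigma_k$ is equivalent to $\Sigma'_k$ through an increasing affine map of $I_k$ onto $I'_k$, for every $k$.*

*Proof.* Well-posed strokes that share an arc are equivalent through its clock change. This follows from Theorem 4.1 and Corollary 4.1, where Theorem 4.1(i) excludes a pair with exactly one planar member.

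Each trace is uncountable, so each stroke of either drawing shares an arc with a stroke of the other. Pairwise inequivalence makes this correspondence a bijection.

We next show that the affine map between two equivalent well-posed strokes is unique. Let $f=y$ for a planar stroke and $f=\theta$ otherwise. An equivalence $t\mapsto at+a_0$ of a stroke with itself gives

$$\dot f_j(t)=\pm a\,\dot f_j(at+a_0)\qquad\text{for all }j.$$

The exponents of $\dot f$ form a finite nonempty subset of the open left half-plane. This set is invariant under multiplication by $a$, so $a=1$. Then $\|\dot f\|$ is invariant under the shift by $a_0$ and tends to zero, so $a_0=0$.

Let $s_k$ be the unique affine map for the $k$th pair. Its slope is positive, because both sets of exponents lie in the left half-plane. Every open subinterval of $I_k$ contains an arc shared with some stroke of the second drawing, and that stroke must be $\Sigma_k'$. Hence $s_k$ maps a dense subset of $I_k$ into $I_k'$, so $s_k(I_k)\subset I'_k$. The reverse inclusion follows by symmetry. □

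The ink therefore gives the start, the end and the direction of each stroke. It also gives the stroke's exponents up to a common positive factor, which classifies the stroke in any alphabet whose letters have nonproportional sets of exponents. The theorem makes no claim about the order of the strokes or the tempo of each.

### 5.2 Error analysis

Let $\mathcal K$ be a finite disjoint union of compact boxes, possibly of different dimensions. Each box represents one discrete hypothesis, such as a number of joints and a list of letters. To each $\kappa\in\mathcal K$ we assign a drawing with ink $\Gamma_\kappa$. The data of its strokes, including their intervals, depend analytically on $\kappa$ in a neighborhood of each box.

We call the family *normalized* if no two distinct parameters give drawings matched as in the conclusion of Theorem 5.1. This removes redundant choices such as the world frame, the state coordinates and the tempo.

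Given a compact observed set $\hat\Gamma$, let $\hat\kappa$ minimize the Hausdorff distance $d_H(\hat\Gamma,\Gamma_\kappa)$ over $\mathcal K$.

**Theorem 5.2.** *For every normalized family there are $\varepsilon^*,c,\alpha>0$ with the following property. If $d_H(\hat\Gamma,\Gamma_\kappa)\le\varepsilon\le\varepsilon^*$, then $\hat\kappa$ lies in the same box as $\kappa$ and*

$$\|\hat\kappa-\kappa\|\le c\,\varepsilon^\alpha. \tag{10}$$

*For almost every $\kappa$ in each box, (10) holds with $\alpha=1$ and a constant depending on $\kappa$.*

Small errors in $A$ and small bounded disturbances move each trace by a proportional amount, by Gronwall's inequality. They are therefore covered by $\varepsilon$, as is pixelization.

*Proof.* The function $\Delta(\kappa,\kappa')=d_H(\Gamma_\kappa,\Gamma_{\kappa'})$ is continuous. By Theorem 5.1 it vanishes only when $\kappa=\kappa'$, so it has a positive minimum over pairs from different boxes. Since $\Delta(\kappa,\hat\kappa)\le2\varepsilon$, the box is correct for small $\varepsilon$.

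We use the following facts about bounded subanalytic sets (Bierstone and Milman, 1988). They are closed under Boolean operations within a box and under projection. One with empty interior is null. A continuous subanalytic function on a box is $C^1$ outside a closed null set. Finally, if $f$ and $g$ are continuous subanalytic functions on a compact set and $f^{-1}(0)\subset g^{-1}(0)$, then $|g|\le c|f|^\alpha$ for some $c,\alpha>0$ (Łojasiewicz's inequality).

The closure properties make $\Delta$ subanalytic on pairs from one box. Łojasiewicz's inequality with $f=\Delta$ and $g=\|\kappa-\kappa'\|$ gives (10).

For the last claim, fix a box of dimension $k$. For $v\in\mathbb Q^2$ put $\delta_v(\kappa)=\operatorname{dist}(v,\Gamma_\kappa)$. These functions are Lipschitz and subanalytic, they separate points, and $|\delta_v(\kappa)-\delta_v(\kappa')|\le\Delta(\kappa,\kappa')$.

In any open ball, choose as many of them as possible that are $C^1$ with independent differentials near some point. Suppose there are fewer than $k$, and complete them to local coordinates. By maximality, every $\delta_v$ has derivative zero almost everywhere in the added coordinates. Being Lipschitz, it does not depend on those coordinates. This contradicts separation.

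At a dense set of points $\kappa$, some $k$ of the $\delta_v$ therefore form a coordinate system. At such a point, the inverse function theorem and compactness give $\rho\in(0,1]$ with $\Delta(\kappa,\kappa')\ge\rho\|\kappa-\kappa'\|$ for all $\kappa'$ in the box. The set of $\kappa$ admitting such a $\rho$ is subanalytic and dense, so its complement is null. □

## 6 Conclusions

Under explicit nondegeneracy conditions, one untimed arc drawn by a moveme has a unique explanation with the fewest joints. That explanation comprises the limb, the camera and the joint path. Its clock can be ambiguous beyond an affine change only when the joint path is polynomial. For drawings made of well-posed strokes, the decomposition into movemes is consequently a property of the ink itself.

These are identifiability results. We give no efficient algorithm, and the constants of Theorem 5.2 may be very poor for short arcs or many joints. Bounding them is the main step toward practical use. It also remains to list all the ambiguities of limbs with parallel consecutive axes, and to treat joints coupled by integer relations.

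## 7 Appendix

**Proof of Lemma 4.1**

The field $E=K(W)(f_1,\dots,f_k)$ is contained in both $K(V)$ and $K(V')$, whose compositum is $K(V+V')$. By (5) and tightness,

$$\dim V+\dim V'-\dim W+1\le\operatorname{td}K(V+V')\le(\dim V+1)+(\dim V'+1)-\operatorname{td}E .$$

Hence $\operatorname{td}E\le\dim W+1$, which is the claim when $W=0$. When $W\ne0$, (5) gives $\operatorname{td}K(W)\ge\dim W+1$, so $E$ is algebraic over $K(W)$. □

**Proof of Lemma 4.2**

Both rings are closed under taking real and imaginary parts on the real axis. We may therefore assume that the given functions $f_1,\dots,f_k$ are real. We may also assume that they are not all constant.

Choose a basis $\lambda_1,\dots,\lambda_r$ of the group generated by $1$ and their exponents in $t$. The functions then lie in $R_t=\mathbb C[t,e^{\pm\lambda_1t},\dots,e^{\pm\lambda_rt}]$. By (5), $U=\operatorname{span}_{\mathbb Q}\{\lambda_jt\}$ is tight and $t,e^{\lambda_1t},\dots,e^{\lambda_rt}$ are algebraically independent. Thus $R_t$ is integrally closed, and its units have the form $ce^{\lambda t}$. Define $R_s$ and $U'$ in the same way.

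Since $s$ is not affine, $U\cap U'=0$. By Lemma 4.1, $E=\mathbb C(f_1,\dots,f_k)$ has transcendence degree one. By the generalized Lüroth theorem, a subfield of transcendence degree one of a rational function field over $\mathbb C$ is generated by one element (Schinzel, 2000, Chapter 1). The integral closure $R$ of $\mathbb C[f_1,\dots,f_k]$ in $E$ is therefore the coordinate ring of the projective line with a finite nonempty set removed. Moreover $R\subset R_t\cap R_s$, because these rings are integrally closed.

If at least two points were removed, $R$ would contain a nonconstant unit. That unit would equal both $ce^{\lambda t}$ and $c'e^{\mu s}$ with $\lambda\mu\ne0$, which would make $s$ affine. So exactly one point is removed, and $R=\mathbb C[u]$.

Conjugation preserves $R$, so $\bar u$ is another generator and has degree one in $u$. One of $\operatorname{Re}u$ and $\operatorname{Im}u$ is then a real generator. □

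**Proof of Lemma 4.3**

Let $f\ne0$. Let $\rho$ be the largest real part of an exponent of $f$, and let $k$ be the largest power of $t$ attached to an exponent with that real part. Then $f=t^ke^{\rho t}(T(t)+o(1))$, where $T$ is a nonzero trigonometric sum. Since $T$ has positive mean square, $\limsup_{t\to\infty}|T(t)|>0$. Thus $f=o(t)$ forces $\rho<0$ or $\rho=k=0$, and both claims follow. □

**Proof of Lemma 4.4**

We begin with three observations, which also serve in the next proof. Write $q_j=g_j(\vartheta_j)\cdots g_N(\vartheta_N)p_0$, let $a_j$ be the unit direction of the $j$th axis, and let $\ker P=\mathbb Rc$.

*Spanning.* For $j\le N-1$, the values of $q_j$ span $\mathbb R^4$. Indeed, $q_N$ describes a circle in a plane perpendicular to $a_N$, and rotation about the nonparallel axis $N-1$ tilts this plane.

*Observability.* The linear map $\mathcal O$ that sends $v\in\mathbb R^4$ to the function $\phi\mapsto Pg_1(\phi)v$ is injective. Its kernel is a $g_1$-invariant subspace of $\mathbb Rc$. A circle group acts trivially on an invariant real line, and the fixed vectors of $g_1$ represent the points of the first axis. By Assumption 4.2 the kernel is zero.

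*Fourier coefficients.* Write $g_j(\phi)=\sum_{k=-1}^1e^{ik\phi}\Pi_j^k$. Let $n_j^0=a_j$, and let $n_j^{\pm1}\in\mathbb C^3$ be unit eigenvectors of the rotation with eigenvalues $e^{\pm i\phi}$. If $o_j$ is a point of the axis, then

$$\Pi_j^{\pm1}(v,v_4)=\langle n_j^{\pm1},v-v_4o_j\rangle\,(n_j^{\pm1},0),\qquad \Pi_j^0(v,0)=\langle n_j^0,v\rangle\,(n_j^0,0),$$

where the Hermitian product is linear in its second argument.

Let $\omega\in(0,\pi)$ be the angle between $a_j$ and $a_{j+1}$. The modulus of $\langle n_j^k,n_{j+1}^l\rangle$ is $(1+kl\cos\omega)/2$ if $kl\ne0$, and it is $\sin\omega/\sqrt2$ if exactly one of $k,l$ is zero. These numbers are nonzero. Also $\Pi_N^{\pm1}p_0\ne0$, since the tip is off the last axis.

Call $(k_j,\dots,k_N)$, with entries in $\{-1,0,1\}$, *admissible* if $k_N\neq0$ and at most one entry is zero. For an admissible exponent vector, the coefficient in $q_j$ is

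$$\Pi_j^{k_j}\cdots\Pi_N^{k_N}p_0=\mu\,(n_j^{k_j},0)\qquad\text{with }\mu\neq0. \tag{11}$$

(a) If $F(z)=0$, then $p(z)\in\mathbb Cc$. The last coordinate of $p$ is $1$, so we may normalize $c$ to have $p(z)=c$. Then

$$q_2(z_2,\dots,z_N)=\Pi_1^0c+z_1^{-1}\Pi_1^1c+z_1\Pi_1^{-1}c .$$

Here $\Pi_1^{\pm1}c\ne0$, because $c$ is real and not fixed by $g_1$. The equation thus determines $z_1$ from the other variables. It also puts $q_2$ in a fixed subspace of dimension at most three. Since $N\ge3$, the spanning property makes this a proper algebraic condition on $(z_2,\dots,z_N)$. The zero set therefore has dimension at most $N-2$.

(b) By spanning and analyticity, there is a real posture at which $p$ is off the first axis and some $\partial_jp$ is not perpendicular to $a_1$. The space $T=\operatorname{span}(p,\partial_1p,\partial_jp)$ then has dimension three. Turning the first joint by $\phi$ replaces it by $g_1(\phi)T$.

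Suppose that $c\in g_1(\phi)T$ for all $\phi$. Then $T$ contains the orbit of $c$, whose differences span $a_1^\perp\times\{0\}$. This plane, together with $p$ and $\partial_jp$, spans $\mathbb R^4$, a contradiction. So $P$ is injective on some $g_1(\phi)T$, and $[F]$ has rank two at that posture.

(c) None of the vectors $(n_1^k,0)$ is a complex multiple of $c$. For $k=\pm1$ they are not multiples of real vectors, and $(a_1,0)$ is fixed by $g_1$. By (11), every admissible exponent vector occurs in $F$. These include all vertices of the cube.

(d) By (a), the components of $F$ have no common factor. Hence $F(\vartheta+\tau)=hF(\vartheta)$ for a Laurent polynomial $h$. Newton polytopes add under multiplication, so $h$ is constant. Thus $e^{ik^T\tau}$ takes the same value for all exponent vectors $k$ of $F$. It suffices to show that their differences generate $\mathbb Z^N$.

Differences of admissible vectors give the first $N-1$ unit vectors. The terms of $F$ with $k_N=0$ sum to $Pg_1\cdots g_{N-1}\Pi_N^0p_0$. This is not identically zero, by observability, since $\Pi_N^0p_0$ has last coordinate $1$. Some exponent vector therefore has $k_N=0$, and the last unit vector is generated as well.

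(e) For generic $z$, the fiber of the set over $z$ consists of the zeros of $F$ and a generic fiber of $[F]$. It has codimension at least two, by (a) and (b). A component of codimension one must therefore have the form $S\times\mathbb T$, with $S$ a hypersurface. By (a), $F$ is nonzero at some point of $S$. This would make $[F]$ constant, contrary to (b). □

**Proof of Lemma 4.5**

*The matrix $M$.* For $\tau\in2\pi M^{-1}\mathbb Z^N$, both $F(\vartheta+\tau)$ and $F(\vartheta)$ are parallel to $F'(M\vartheta)$, which is nonzero on a dense set. By Lemma 4.4(d), $M^{-1}$ is an integer matrix, so $|\det M|\le1$.

Let $\nu$ be a common denominator of the entries of $M$. Lemma 4.4(a) persists on the finite cover of $\mathbb T$ with coordinates $e^{i\vartheta_j/\nu}$. Hence $F'(M\vartheta)=hF(\vartheta)$ for a nonzero Laurent polynomial $h$ in these coordinates.

Let $\mathcal C=[-1,1]^N$. Comparing Newton polytopes gives $k+\mathcal C\subset M^T\mathcal C$ for every term $e^{ik^T\vartheta}$ of $h$. The volume of $M^T\mathcal C$ is at most that of $\mathcal C$, so this inclusion is an equality. Symmetry about the origin then gives $k=0$. Thus $h$ is a real constant and $M^T\mathcal C=\mathcal C$, so $M$ is a signed permutation matrix.

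After rescaling $P'$ and reversing axes, there is a permutation $\sigma$ such that

$$Pq_1=P'q_1',\qquad q_j':=g_j'(\vartheta_{\sigma(j)})\cdots g'_N(\vartheta_{\sigma(N)})\,p_0' .$$

*The order of the joints.* We use the following claim. Suppose that $\sigma$ fixes $1,\dots,j-1$ and that $Gq_j=G'q_j'$ for constant matrices $G,G'$ with $\operatorname{rank}G\ge3$. Then $\sigma(j)=j$.

Suppose not, so that $j<\sigma(j)\le N$. Compare the coefficients of the three exponent vectors $(k,1,\dots,1)$, $k\in\{-1,0,1\}$, in the variables $\vartheta_j,\dots,\vartheta_N$. On the left, by (11), they are nonzero multiples of $G(n_j^k,0)$. On the right the exponent of $\vartheta_{\sigma(j)}$ is $1$, so all three lie in the range of $G'\,\Pi_j'^{\,1}$, which has dimension at most one. Then $G$ has rank at most one on $\mathbb C^3\times\{0\}$, and rank at most two in all. This proves the claim. In particular $\sigma(1)=1$.

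*The similarity.* We argue as in the uniqueness theorem for minimal realizations (Kalman, 1963). Define $\mathcal O'$ from $P'$ and $g_1'$, so that $\mathcal Oq_2=\mathcal O'q_2'$. By spanning and observability, the range of $\mathcal O'$ contains the four-dimensional range of $\mathcal O$. Hence $\mathcal O'$ is injective, and $\mathcal O=\mathcal O'H$ for an invertible matrix $H$.

It follows that $q_2'=Hq_2$. Evaluating $\mathcal O=\mathcal O'H$ at $\phi=0$ gives $P=P'H$. Shifting the argument of these functions gives $\mathcal O'Hg_1(\phi)=\mathcal O'g_1'(\phi)H$, so $Hg_1=g_1'H$ and $q_1'=Hq_1$.

Suppose now that $\sigma$ fixes $1,\dots,j-1$ and that $q_j'=Hq_j$. The claim gives $\sigma(j)=j$. Setting $\vartheta_j=0$ gives $q'_{j+1}=Hq_{j+1}$, where $q_{N+1}=p_0$ and $q'_{N+1}=p'_0$. Shifting $\vartheta_j$ by $\phi$ gives

$$g_j'(\phi)Hq_j=Hg_j(\phi)q_j. \tag{12}$$

By induction, $\sigma$ is the identity and (12) holds for all $j$. By spanning, $g_j'=Hg_jH^{-1}$ for $j\le N-1$.

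Both $p$ and $p'=Hp$ have last coordinate $1$, and the values of $p$ span $\mathbb R^4$. So $H$ is unique and is an affine map. Let $\Lambda$ be its linear part. It conjugates the rotations about $a_1$ and $a_2$ to rotations, so $\Lambda^T\Lambda$ commutes with both groups. The symmetric matrix $\Lambda^T\Lambda$ is therefore scalar on each of $a_1^\perp$ and $a_2^\perp$. These planes meet in a line and span $\mathbb R^3$, so $\Lambda^T\Lambda$ is scalar and $H$ is a similarity.

Finally, (12) shows that the rotation groups $g_N'$ and $Hg_NH^{-1}$ move $Hp_0$ along the same parametrized circle of positive radius. Such a circle determines its oriented axis, so the two groups coincide. □
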